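# Sharp Consistency Conditions for Spectral Support Estimation with Matérn Kernels in Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study spectral estimators of the support of a compactly supported distribution on an infinite dimensional Hilbert space. We call an estimator consistent if it converges in Hausdorff distance and its false alarm probability vanishes. Existing guarantees require the kernel to separate the support, which radial kernels can fail to do in this setting.

We give necessary and sufficient conditions for Matérn kernels, including the Laplacian kernel, with deterministic bounded widths $\sigma_n$ and regularization parameters $\lambda_n\to0$. The results cover Tikhonov and comparable filters. Consistency holds for all compactly supported distributions if and only if $\sigma_n\log\min\{n,1/\lambda_n\}$ is bounded. With a fixed width, the Laplacian kernel is consistent for all supports of metric entropy $o(\varepsilon^{-p})$ if and only if $p\le4$, although separation can fail for every $p>2$. No fixed radial kernel improves the exponent $4$: a single distribution, of entropy $O(\varepsilon^{-4}\log^4(1/\varepsilon))$, defeats them all.

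## 1 Introduction

This paper asks when a kernel method can learn the support of a distribution with no bound on the dimension of the data. The question arises in novelty detection, where one wants to accept most new observations and to reject every point far from the support. In infinite dimension there is no Lebesgue measure, so methods that need no density are of particular interest.

De Vito, Rosasco and Toigo [6, 7] introduced such a method. They score a point by applying a spectral filter to the empirical covariance operator of a reproducing kernel. They prove consistency when the kernel *separates* the support, meaning that the support is the common zero set of a family of functions in the reproducing kernel Hilbert space (RKHS). Their *completely regular* kernels, such as the Laplacian kernel on $\mathbb R^d$, separate all closed sets. Rudi, Canas and Rosasco [15] obtained rates under separation and spectral assumptions. Related scores are used in [10] and, for infinite dimensional data, in [17].

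Separation becomes a real restriction in Hilbert space. Since Lévy, it has been known that isotropic Gaussian fields in infinite dimension can be determined by their values on a small open set [11, 2]. The population score may then equal its maximum far from the support. This does not decide whether the algorithm works, because the empirical score may approach that maximum faster on the support than off it. To our knowledge, this comparison has not been settled. We settle it over entropy classes, in two parts.

- For Matérn kernels with bounded widths and vanishing regularization, we determine exactly which parameter sequences are consistent on each entropy class (Theorem 1). When the condition holds, a hold-out threshold works and no separation is needed. When it fails, no threshold works.
- We construct one distribution on which every fixed radial kernel fails, for all large samples and all small regularization parameters (Theorem 2). A point at distance at least $1/2$ from the support is ranked as more typical than 99% of the distribution.

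Section 2 gives two estimates on extrapolation from finite sets. Section 3 defines the algorithms, Section 4 states the main results, and Section 5 describes the hard distributions. All proofs are in the supplementary material, which follows the references.

## 2 Radial reproducing kernel Hilbert spaces

Let $X$ be a real separable infinite dimensional Hilbert space with norm $|\cdot|$. Let $G$ be the isonormal process on $X$, that is, the centered Gaussian process with $\mathbb E\,G(x)G(y)=\langle x,y\rangle$. The *Gaussian width* of a finite set $C$ is $w(C)=\mathbb E\max_{y\in C}G(y)$.

**Definition 1.** A *radial kernel* is a function $K(x,y)=k(|x-y|)$ with
$$k(t)=\mathbb E\,e^{-S^2t^2/2},$$
where $S\ge0$ is a random variable that is not almost surely zero.

By Schoenberg's theorem [16], these are all the continuous nonconstant positive definite functions of the distance on $X$ with $k(0)=1$. We take $S$ independent of $G$. Then $K_x\mapsto e^{iSG(x)}$ extends to an isometry of the complex RKHS $\mathcal H$ into $L^2$.

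The *Matérn kernel* of smoothness $\nu>0$ and width $\sigma>0$ has $S=1/(\sigma\sqrt V)$, where $V$ is chi-squared with $2\nu$ degrees of freedom. We write $k(t)=\kappa(t/\sigma)$. The case $\nu=1/2$ is the Laplacian kernel, $\kappa(u)=e^{-u}$. We use the following standard estimates, whose constants depend only on $\nu$:
$$e^{-2u}\lesssim\kappa(u)\lesssim e^{-u/2},\qquad e^{-v}\lesssim\mathbb P(V>v)\lesssim e^{-v/4},\qquad \mathbb P(V\le v)\asymp\min\{1,v^\nu\}.\tag{1}$$
Moreover, for $0<u\le1$,
$$1-\kappa(u)\asymp\psi(u):=\begin{cases}u^{2\nu}&\nu<1,\\ u^2\log(e/u)&\nu=1,\\ u^2&\nu>1.\end{cases}\tag{2}$$

For $C\subset X$, let $P_C$ be the projection onto the closed span of $\{K_y:y\in C\}$, and put $F_C(x)=\|P_CK_x\|^2$. Thus $F_C(x)$ is the least squared norm of a function that agrees with $K_x$ on $C$. Also, $1-F_C(x)\ge|f(x)|^2/\|f\|^2$ for every nonzero $f$ vanishing on $C$. The set $C$ is separated exactly when $F_C<1$ off $C$ [6].

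The next two results show that the frequencies $S$ that can be extrapolated from a set are limited by its Gaussian width.

**Proposition 1.** *Given $\nu,\Delta>0$ and $N\in\mathbb N$, there is $A\ge1$ with the following property. Let $K$ be Matérn with smoothness $\nu$ and any width. Let $C$ be a finite set that is a union of $N$ nonempty sets of diameter at most $\Delta/5$, and let $\operatorname{dist}(x,C)\ge\Delta$. Then, for all $s\ge A(1+w(C))$,*
$$1-F_C(x)\ge\tfrac19\,\mathbb P(S\ge s),\qquad F_C(x)\le2\,\mathbb P(S<s)+A\,k(1/A).$$

Random one dimensional projections were used in [5, 13] to bound energies and magnitude by widths, and our proof borrows that idea. The second estimate is a finite, quantitative form of Lévy's determinism.

**Proposition 2.** *There are absolute constants $c_0\in(0,1/2]$ and $W_0\ge1$ with the following property. Let $e_0,e_1,\dots$ be orthonormal, $0<\varepsilon\le1$, and $W=\varepsilon\sqrt L\ge W_0$. Then there are a set*
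$$Y\subset\{\theta e_0+te_i:\ \tfrac12\le\theta\le1,\ 0\le t\le\varepsilon,\ i\ge1\}$$
*and real numbers $(\alpha_y)_{y\in Y}$, with $|Y|\le e^{L/8}$ and $\sum_y|\alpha_y|\le e^{L/8}$, such that every radial kernel satisfies*
$$\Big\|K_0-\sum_y\alpha_yK_y\Big\|^2\le\mathbb P(S\ge c_0W)+e^{-c_0W^2}.$$

## 3 Spectral Algorithms and Their Calibration

Let $x_1,x_2,\dots$ be i.i.d. from a probability measure $\rho$ with compact support $X_\rho\subset X$.

### 3.1 Filters and Scores

Put $T_n=\frac1n\sum_{i\le n}K_{x_i}\otimes K_{x_i}$. Following [6], the score and the estimated support are
$$F_n(x)=\langle r_\lambda(T_n)K_x,K_x\rangle,\qquad X_n=\{x\in X:F_n(x)\ge1-\tau_n\}.$$

**Assumption 1.** We have $0<\lambda\le1$, and $\dfrac t{t+\lambda}\le r_\lambda(t)\le\min\{1,t/\lambda\}$ for $t\in[0,1]$.

This assumption is in force throughout. It covers the three filters of [6]: Tikhonov regularization $t/(t+\lambda)$, the cut-off $\min\{1,t/\lambda\}$, and the iteration $1-(1-t)^m$ with $\lambda=1/m$. It does not cover the hard truncation of kernel PCA.

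The effective sample size is
$$\Lambda=\min\{n,1/\lambda\}.$$
Write $F^\lambda$ for the Tikhonov score. The next lemma reduces the general score to the functions of Section 2.

**Lemma 1.** *We have $F^\lambda\le F_n\le(1+\lambda)F^{\lambda^2}$. Moreover, for each $x$ there is a nonempty subset $C$ of the sample with $|C|\le\Lambda^2+1$ and $F^{\lambda^2}(x)\le F_C(x)$.*

### 3.2 Thresholds and Consistency

**Definition 2.** The estimator is *consistent at* $\rho$ if, almost surely, $\rho(X_n)\to1$ and $d_H(X_n,X_\rho)\to0$. Here $d_H$ is the Hausdorff distance in $X$.

The first requirement says that false alarms become rare. It excludes sets that hug the sample and reject most new observations.

To choose the threshold from data, take an independent sample $x'_1,\dots,x'_n$. The *hold-out threshold* sets $1-\tau_n$ equal to the $\lceil n\Lambda^{-1/8}\rceil$-th smallest of the values $F_n(x_i')$.

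## 4 Theoretical Analysis: Necessary and Sufficient Conditions

Let $\mathcal E(\varepsilon)$ be the logarithm of the least number of sets of diameter at most $\varepsilon$ that cover $X_\rho$. For $0<p<\infty$, let $\mathcal P_p$ be the class of compactly supported distributions with $\mathcal E(\varepsilon)=o(\varepsilon^{-p})$ as $\varepsilon\to0$. Let $\mathcal P_\infty$ be the class of all compactly supported distributions, with the convention $1/\infty=0$.

**Theorem 1.** *Fix $\nu>0$ and $p\in(0,\infty]$. Use Matérn kernels of smoothness $\nu$, with deterministic bounded widths $\sigma_n$ and deterministic $\lambda_n\to0$. Put $L_n=\log\min\{n,1/\lambda_n\}$ and*
$$Q_n=\begin{cases}\sigma_nL_n^{1-3/p}&\text{(a) if }p>4,\text{ or if }p=4\text{ and }\nu\ge1,\\[2pt] \sigma_n^{\nu-1}L_n^{\nu/2-(1+\nu)/p}&\text{(b) if }p<4\text{ and }\nu>1,\\[2pt] 1&\text{(c) otherwise.}\end{cases}$$

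*(i) If $\limsup Q_n<\infty$, the estimator with the hold-out threshold is consistent at every $\rho\in\mathcal P_p$.*

*(ii) If $\limsup Q_n=\infty$, then for each $\delta\in(0,1)$ there is $\rho\in\mathcal P_p$ with $\operatorname{dist}(0,X_\rho)\ge1/2$ such that, almost surely,*
$$\rho\{y:F_n(y)\ge F_n(0)\}\le\delta\tag{3}$$
*for infinitely many $n$. Hence no thresholds give consistency, even if they depend on the data and on $\rho$.*

Three consequences deserve mention.

First, the case $p=\infty$ characterizes universal consistency over compactly supported distributions. For every $\nu$, the condition is
$$\sigma_n\log\min\{n,1/\lambda_n\}=O(1).$$

Second, with a fixed width the choice of $\lambda_n\to0$ is irrelevant:

| Smoothness | Consistent on all of $\mathcal P_p$ exactly when |
|---|---|
| $\nu<1$, including the Laplacian kernel | $p\le4$ |
| $\nu=1$ | $p<4$ |
| $\nu>1$ | $p\le2+2/\nu$ |

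Third, separation is not necessary. For each $p>2$, Section 5 gives a $\rho\in\mathcal P_p$ whose support is separated by no radial kernel. For $p\le4$, the Laplacian kernel of fixed width still learns that support.

The next theorem shows that neither another radial kernel nor a data-driven $\lambda_n\to0$ can pass the exponent $4$.

**Theorem 2.** *For each $\delta\in(0,1)$ there is a compactly supported $\rho$, with $\mathcal E(\varepsilon)=O(\varepsilon^{-4}\log^4(1/\varepsilon))$ and $\operatorname{dist}(0,X_\rho)\ge1/2$, that has the following property. For every radial kernel there is $\lambda_0>0$ such that, almost surely for all large $n$, inequality (3) holds simultaneously for all $\lambda\le\lambda_0$ and all filters satisfying Assumption 1.*

Theorem 2 does not contradict [6, 7], because this support is not separated. The failure is also not forced by the estimation problem: a union of balls around the sample points [8], with radius tending to zero slowly enough, is consistent at any given compactly supported $\rho$. Finally, the negative results concern the worst case in an entropy class. They do not assert failure for every distribution of large entropy.

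## 5 The Hard Distributions

Fix $\delta\in(0,1)$. Take sequences $(L_j)_{j\ge1}$ and $(\varepsilon_j)_{j\ge1}$ with
$$L_{j+1}\ge2L_j,\qquad\varepsilon_j\le1,\qquad\sup_j\frac{\varepsilon_{j+1}}{\varepsilon_j}<1,\qquad W_j:=\varepsilon_j\sqrt{L_j}\ge W_0.\tag{4}$$
Let $Y_j$ be the set given by Proposition 2 for $(\varepsilon_j,L_j)$, and put $\rho_1=\sum_j2^{-j}\,\mathrm{Unif}(Y_j)$.

Next, choose orthonormal vectors $e_{j,i}$ orthogonal to $e_0,e_1,\dots$. Let $I_j$ be independent and uniform on $\{1,\dots,\lceil e^{7L_j}\rceil\}$, and let $\rho_2$ be the law of
$$e_0+\sum_j\varepsilon_je_{j,I_j}.$$
We set $\rho=\frac\delta2\rho_1+(1-\frac\delta2)\rho_2$.

The component $\rho_1$ lets the algorithm reconstruct $K_0$, although $0$ is far from the support. The component $\rho_2$ is a weighted one-hot encoding of categorical features. Most of its categories are too rare to be learned, which lowers the scores of genuine observations.

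**Proposition 3.** *The support of $\rho$ is compact and $\operatorname{dist}(0,X_\rho)\ge1/2$. There is $c>0$ such that, for small $\varepsilon$,*
$$\mathcal E(\varepsilon)\lesssim\log(1/\varepsilon)+\max\{L_j:\varepsilon_j>c\varepsilon\}.\tag{5}$$
*Moreover, there are an index $j_0$ and an almost surely finite $n_0$, neither depending on the kernel or the filter, such that (3) holds whenever $n\ge n_0$, $j\ge j_0$, $L_j\le\log\Lambda\le2L_j$ and*
$$k(\varepsilon_j)+4e^{-c_0W_j^2}<\mathbb P(S<c_0W_j).\tag{6}$$

By (5), $\rho\in\mathcal P_p$ whenever $\varepsilon_j=o(L_j^{-1/p})$. For $p>2$ this is compatible with $W_j\to\infty$. In that case Proposition 2 gives $F_{X_\rho}(0)=1$ for every radial kernel, which is the failure of separation mentioned in Section 4.

## 6 Conclusions

For Matérn kernels with bounded widths and vanishing regularization, we have characterized consistency of spectral support estimation on every entropy class of a Hilbert space. The answer comes from comparing two quantities. On a support of entropy $\varepsilon^{-p}$ with $p>2$, a sample of effective size $e^L$ resolves distances of order $L^{-1/p}$ and can have Gaussian width of order $L^{1/2-1/p}$. Their product stays bounded exactly when $p\le4$. Convergence rates and hard spectral truncation are not treated here.

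---

# Supplementary Material

## A Proof of Proposition 1

Let $\mathcal G_t$ be the RKHS of $e^{-t^2|y-y'|^2/2}$, with norm $\|\cdot\|_t$. Let $\mu(t)\propto t^{-2\nu-1}e^{-1/(2\sigma^2t^2)}$ be the density of $S$. It satisfies
$$\mu(t)\le D^{2\nu+1}\mu(Dt)\qquad(D\ge1).\tag{7}$$

We use three standard facts [1].

- **Products.** $\|fg\|_{\sqrt{t^2+t'^2}}\le\|f\|_t\|g\|_{t'}$.
- **Features.** The function $y\mapsto\mathbb E[\zeta e^{itG(y)}]$ has norm at most $\|\zeta\|_{L^2}$ in $\mathcal G_{|t|}$.
- **Mixtures.** If $f=\int f_t\,\mu(t)\,dt$ pointwise and $\|f_t\|_t\le m(t)$, then $\|f\|_{\mathcal H}^2\le\int m^2\mu$.

Put $\gamma_t(y)=e^{-t^2|y-x|^2/2}$ and $w=w(C)$. We show that, for large $t$, the restriction of $\gamma_t$ to $C$ has another extension of very small norm.

**Step 1: one cluster.** Let $C'\subset C$ have diameter at most $\Delta/5$. Fix $a\in C'$ and put $z=a+(x-a)/4$. Expanding the squares gives
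$$\gamma_t(y)=e^{-3t^2|x-a|^2/8}\;e^{-2t^2|y-z|^2}\;e^{3t^2|y-a|^2/2}.\tag{8}$$
The middle factor has norm $1$ in $\mathcal G_{2t}$. The last factor equals $\mathbb E\,e^{\sqrt3\,tG(y-a)}$.

Fix a Schwartz function $\phi(u)=\int h(\theta)e^{i\theta u}d\theta$ with $\phi(u)=e^{\sqrt3u}$ for $u\le0$. Let $Z=\max_{y\in C'}G(y-a)$. For $y\in C'$,
$$e^{3t^2|y-a|^2/2}=\mathbb E\big[e^{\sqrt3tZ}\phi\big(tG(y-a)-tZ\big)\big]=\int h(\theta)\,\mathbb E\big[\zeta_\theta e^{i\theta tG(y)}\big]\,d\theta,$$
where $\zeta_\theta=e^{\sqrt3tZ}e^{-i\theta t(Z+G(a))}$.

Gaussian concentration [4] gives $\mathbb Ee^{bZ}\le e^{bw+b^2\Delta^2/50}$ for $b\ge0$. Hence $\|\zeta_\theta\|_{L^2}\le e^{\sqrt3tw+3t^2\Delta^2/25}$.

Suppose that $t\ge16w/\Delta^2$. Since $\frac{\sqrt3}{16}+\frac3{25}-\frac38<-\frac18$, formula (8) and the product rule show that $\gamma_t$ agrees on $C'$ with a function
$$\Gamma_t=\int g_{t,\theta}\,d\theta,\qquad\|g_{t,\theta}\|_{t\sqrt{4+\theta^2}}\le|h(\theta)|\,e^{-t^2\Delta^2/8}.$$

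**Step 2: all clusters.** Let $t\ge16\sqrt Nw/\Delta^2$ and $t'=t/\sqrt N$. Apply Step 1 at frequency $t'$ to each of the $N$ clusters, obtaining $\Gamma^1,\dots,\Gamma^N$. The product $\prod_j(\gamma_{t'}-\Gamma^j)$ vanishes on $C$, and $\gamma_{t'}^N=\gamma_t$. Therefore, on $C$,
$$\gamma_t=\sum_{\emptyset\ne J\subset\{1,\dots,N\}}(-1)^{|J|+1}\,\gamma_{t'}^{N-|J|}\prod_{j\in J}\Gamma^j.$$

Write $\omega=(J,(\theta_j)_{j\in J})$, and let $\pi$ be the measure with density $\prod_{j\in J}|h(\theta_j)|$ on each $\mathbb R^J$. Put
$$D(\omega)^2=\frac1N\Big(N-|J|+\sum_{j\in J}(4+\theta_j^2)\Big)\ge1,\qquad\beta=\frac{\Delta^2}{8N}.$$
By the product rule, on $C$ we have
$$\gamma_t=\int g_{t,\omega}\,d\pi(\omega),\qquad\|g_{t,\omega}\|_{tD(\omega)}\le e^{-\beta t^2}.$$
Since $h$ is Schwartz, $B=\int D^\nu d\pi$ is finite. It depends only on $\nu$ and $N$.

**Step 3: mixing the frequencies.** Choose $A\ge\max\{1,\,16\sqrt N/\Delta^2,\,2B^2,\,1/(2\sqrt\beta)\}$ so large that $Be^{-\beta A^2}\le1/2$. For $s\ge A(1+w)$, put
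$$f=\int_s^\infty\gamma_t\,\mu(t)\,dt,\qquad g=\int\!\!\int_s^\infty g_{t,\omega}\,\mu(t)\,dt\,d\pi(\omega).$$
Then $f=g$ on $C$.

For fixed $\omega$, change variables from $t$ to $Dt$. By the mixture rule and (7), the inner integral has squared $\mathcal H$-norm at most
$$\int_s^\infty e^{-2\beta t^2}\frac{\mu(t)}{D\mu(Dt)}\,\mu(t)\,dt\le D^{2\nu}\,\mathbb E[e^{-2\beta S^2};S\ge s].$$
Integrating in $\omega$ gives
$$\|g\|^2\le B^2\,\mathbb E[e^{-2\beta S^2};S\ge s],\qquad|g(x)|\le B\,\mathbb E[e^{-\beta S^2};S\ge s].$$

Let $P=\mathbb P(S\ge s)$. We have $f(x)=P$ and $\|f\|\le\sqrt P$, while $|g(x)|\le P/2$ and $\|g\|\le\sqrt P/2$. Since $f-g$ vanishes on $C$, it follows that $1-F_C(x)\ge P/9$.

Finally, $K_x-f+g$ agrees with $K_x$ on $C$, and $\|K_x-f\|^2\le\mathbb P(S<s)$. Hence
$$F_C(x)\le2\,\mathbb P(S<s)+2B^2k(2\sqrt\beta).$$
This gives the second bound because $k$ is decreasing. ∎

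## B Proof of Proposition 2

We build a low-pass filter in $S$ and then extrapolate along $e_0$. The filter composes a Chebyshev polynomial with a majority polynomial, a familiar device in the approximation of Boolean functions.

**Two polynomials.** Let
$$B_m(z)=\sum_{j=m}^{2m}\binom{2m}jz^j(1-z)^{2m-j}=\sum_{j=m}^{2m}c_jz^j.$$
The binomial theorem gives $\sum|c_j|\le8^m$ and
$$|1-B_m(e^{iu})|\le(8\min\{2,|u|\})^m\qquad(u\in\mathbb R).\tag{9}$$
On $[0,1]$ it also gives $0\le B_m\le1$, $B_m(z)\le(4z)^m$ and $1-B_m(z)\le(4(1-z))^m$.

For an integer $J$, define a polynomial $\varphi$ of degree $J-1$ by $\varphi(\cos^2u)=\sin^2(Ju)/(J\sin u)^2$. On $[0,1]$,
$$0\le\varphi\le1,\qquad\varphi(q)\le\frac1{J^2(1-q)},\qquad1-\varphi(q)\le J^2(1-q).$$
The last bound follows from $\varphi(1)=1$ and Markov's inequality $|\varphi'|\le2(J-1)^2\max|\varphi-\frac12|$ [3].

**The set and the coefficients.** For a small absolute constant $\eta$, put
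$$m=\lfloor\eta W^2\rfloor,\qquad J=\Big\lceil\frac{8\cdot10^4}{\varepsilon^2}\Big\rceil,\qquad d=8mJ,\qquad b=\frac{100}{J\sqrt m},\qquad M=2^{10d}.$$
Then $b\sqrt d\le\varepsilon$ and $d\le1.3\cdot10^6\,\eta L$. Choose $\eta$ so that $2^{12d}\le e^{L/8}$, and then $W_0$ so that $m\ge\eta W^2/2\ge1$.

The polynomial $\chi=B_{4m}\circ\varphi=\sum_{l=0}^da_lq^l$ maps $[0,1]$ into $[0,1]$. By Bernstein's growth inequality [3], its modulus on the unit circle is at most $(3+2\sqrt2)^d$. Hence $\sum|a_l|\le(d+1)6^d\le12^d$.

Assign the coefficient $c_ja_l/M$ to the point
$$\frac j{2m}\,e_0+b\sqrt l\,e_i,\qquad m\le j\le2m,\quad0\le l\le d,\quad1\le i\le M,$$
adding coefficients when points coincide. This defines $Y$ and $\alpha$, with $|Y|\le2^{12d}$ and $\sum|\alpha_y|\le8^m12^d\le16^d$.

**The error.** In $L^2$, the sum $\sum\alpha_yK_y$ corresponds to
$$\Phi\cdot\frac1M\sum_{i=1}^M\sum_{l=0}^da_le^{\mathrm iSb\sqrt l\,G(e_i)},\qquad\Phi=B_m\big(e^{\mathrm iSG(e_0)/2m}\big).$$
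Put $q=e^{-b^2S^2/2}$. Given $S$ and $G(e_0)$, the $M$ inner sums are independent with mean $\chi(q)$. So the displayed variable is within $16^d/\sqrt M\le2^{-m}$ of $\Phi\chi(q)$ in $L^2$.

Now write $1-\Phi\chi=(1-\chi)+\chi(1-\Phi)$.

- If $J^2(1-q)\ge16$, then $\chi\le2^{-8m}$. By (9), $|\chi(1-\Phi)|\le2^{-4m}$.
- If $J^2(1-q)<16$, then $1-q\le1/2$, so $b^2S^2/2\le2(1-q)<32/J^2$. Thus $S\le0.08\sqrt m$, and (9) gives $|1-\Phi|\le(0.32\,|G(e_0)|/\sqrt m)^m$. This bound has $L^2$ norm at most $2^{-m}$, because $\mathbb E\,G(e_0)^{2m}\le m^m$.
- If $S\le\sqrt m/200$, then $J^2(1-q)\le1/8$, so $1-\chi\le2^{-4m}$. Otherwise we use $0\le1-\chi\le1$.

Adding these contributions,
$$\Big\|K_0-\sum\alpha_yK_y\Big\|\le\mathbb P(S>\sqrt m/200)^{1/2}+4\cdot2^{-m}.$$
The square is at most $\mathbb P(S>\sqrt m/200)+24\cdot2^{-m}$. Taking $c_0$ small and $W_0$ large finishes the proof. ∎

## C Proof of Lemma 1

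The first claim follows from Assumption 1 and the inequality $\min\{1,t/\lambda\}\le(1+\lambda)t/(t+\lambda^2)$.

For any $\xi>0$ we have $1-F^\xi(x)=\xi\langle(T_n+\xi)^{-1}K_x,K_x\rangle$. This gives the standard formulas
$$1-F^\xi(x)=\min_{a\in\mathbb R^n}\Big\{\Big\|K_x-\sum_ia_iK_{x_i}\Big\|^2+n\xi|a|^2\Big\}=\max_{f\ne0}\frac{\xi\,|f(x)|^2}{\langle T_nf,f\rangle+\xi\|f\|^2}.\tag{10}$$

For the second claim we use Maurey's sampling argument [14]. Take $\xi=\lambda^2$, the minimizer $a$ in (10), and $M=\lceil1/\xi\rceil$. Let $g$ be the average of $M$ independent copies of $na_IK_{x_I}$, where $I$ is uniform on $\{1,\dots,n\}$. Then
$$\mathbb E\|K_x-g\|^2\le\Big\|K_x-\sum_i a_iK_{x_i}\Big\|^2+\frac{n|a|^2}M\le1-F^\xi(x).$$
Some realization satisfies this bound. It uses at most $\min\{n,M\}\le\Lambda^2+1$ sample points. ∎

## D Proof of Proposition 3

**The support.** It lies in the half-space $\{\langle\cdot,e_0\rangle\ge1/2\}$, which gives the distance bound.

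Let $j$ be the last index with $\varepsilon_j>c\varepsilon$, where $c$ is small. The sets $Y_l$ with $l>j$ lie within $c\varepsilon$ of a fixed segment, so $O(1/\varepsilon)$ sets of diameter at most $\varepsilon$ cover them. The remaining sets $Y_l$ contain $e^{O(L_j)}$ points.

Fixing $I_1,\dots,I_j$ divides the support of $\rho_2$ into $e^{O(L_j)}$ pieces. By (4), each has diameter at most $2\sum_{l>j}\varepsilon_l\le\varepsilon$. This proves (5) and compactness.

**The score at the origin.** Each $y\in Y_j$ has mass at least $\pi_j=\delta2^{-j-1}e^{-L_j/8}$. Note that $2^j\le2L_j$. If $L_j\le\log n$, then $\pi_j\ge\delta n^{-1/8}/(4\log n)$.

By the Chernoff bound, a union bound and the Borel–Cantelli lemma, there is an almost surely finite $n_0$ with the following property. For $n\ge n_0$ and all $j$ with $L_j\le\log n$, each $y\in Y_j$ occurs at least $n\pi_j/2$ times in the sample.

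Assume $L_j\le\log\Lambda\le2L_j$, so that $\lambda\le e^{-L_j}$. In (10) with $\xi=\lambda$, divide each $\alpha_y$ equally among the occurrences of $y$. The penalty is at most $2\lambda e^{L_j/4}/\pi_j$, which is at most $e^{-L_j/2}$ for large $j$. By Proposition 2 and Lemma 1,
$$F_n(0)\ge\mathbb P(S<c_0W_j)-e^{-c_0W_j^2}-e^{-L_j/2}.\tag{11}$$

**The score at a typical point.** Call $i$ *frequent* if the fraction of sample points not orthogonal to $e_{j,i}$ exceeds $\lambda^3$. There are at most $\min\{n,\lambda^{-3}\}\le e^{6L_j}$ frequent indices. Thus $I_j$ is frequent with $\rho_2$-probability at most $e^{-L_j}$.

Let $y$ be a point of the support of $\rho_2$ whose index $i=I_j$ is not frequent. Let $H=e_{j,i}^\perp$ and $f=K_y-P_HK_y$. The conditional expectation of $e^{\mathrm iSG(y)}$ given $S$ and $G|_H$ has modulus $e^{-S^2\varepsilon_j^2/2}$. Therefore
$$f(y)=\|f\|^2\ge1-\mathbb Ee^{-S^2\varepsilon_j^2}\ge1-k(\varepsilon_j).$$
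Since $f$ vanishes on $H$, we have $\langle T_nf,f\rangle\le\lambda^3\|f\|^2$. By (10),
$$1-F^{\lambda^2}(y)\ge\frac{1-k(\varepsilon_j)}{1+\lambda}.$$
Lemma 1 now gives $F_n(y)\le k(\varepsilon_j)+\lambda\le k(\varepsilon_j)+e^{-L_j}$.

As $c_0W_j^2\le L_j/2$, inequalities (6) and (11) imply $F_n(y)<F_n(0)$. The remaining points have $\rho$-mass at most $\delta/2+e^{-L_j}$, which is at most $\delta$ for large $j$. ∎

## E Proof of Theorem 1

We often omit the index $n$.

### Part (i)

The classes $\mathcal P_p$ increase with $p$, and the condition holds automatically for $p$ slightly above $2$. We may therefore assume $p>2$.

**Step 1: resolution and width.** For each $\eta>0$ we have $\mathcal E(\eta L^{-1/p})=o(L)$. So we can choose
$$\varepsilon=o(L^{-1/p})\quad\text{with}\quad\mathcal E(\varepsilon)\le L/4\ \text{ for large }n.$$

Let $w_n$ be the supremum of $w(C)$ over sets $C\subset X_\rho$ with $|C|\le\Lambda^2+1$. Dudley's entropy bound [9] gives
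$$w_n\lesssim\int_0^\infty\sqrt{\min\{\mathcal E(t),3L\}}\,dt\le\sqrt3\,\eta L^{1/2-1/p}+\int_{\eta L^{-1/p}}^\infty\sqrt{\mathcal E(t)}\,dt.$$
The integrand vanishes beyond the diameter of $X_\rho$. For fixed $\eta$, the last integral is $o(L^{1/2-1/p})$, including when $p=\infty$. Hence $w_n=o(L^{1/2-1/p})$.

Fix $\Delta>0$. Let $A$ be given by Proposition 1 with $N=e^{\mathcal E(\Delta/5)}$. Choose $s=s_n$ such that
$$s\ge A(1+w_n),\qquad s\to\infty,\qquad s=o(L^{1/2-1/p}).$$

**Step 2: typical points have large scores.** Partition $X_\rho$ into at most $\Lambda^{1/4}$ Borel cells of diameter at most $\varepsilon$. The cells of mass below $\Lambda^{-1/2}$ have total mass at most $\Lambda^{-1/4}$.

Every other cell contains at least $n\Lambda^{-1/2}/2$ sample points, except on an event of probability at most $n^{1/4}e^{-\sqrt n/8}$. By Borel–Cantelli, this holds almost surely for all large $n$.

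Let $y$ lie in such a cell, containing $m$ sample points. In (10), put $a_i=t/m$ on these points and zero elsewhere, with $t\ge0$. This gives $F^\lambda(y)\ge2tk(\varepsilon)-t^2(1+n\lambda/m)$. Optimizing in $t$ and using $\lambda\le1/\Lambda$,
$$F_n(y)\ge b_n:=\frac{k(\varepsilon)^2}{1+2\Lambda^{-1/2}}.$$
Thus $\rho\{F_n<b_n\}\le\Lambda^{-1/4}$.

**Step 3: distant points have smaller scores.** Put $u=\varepsilon/\sigma$ and $v=(\sigma s)^{-2}$. By Lemma 1 and Proposition 1, every $x$ with $\operatorname{dist}(x,X_\rho)\ge\Delta$ satisfies $F_n(x)\le U_n$, where
$$U_n=(1+\Lambda^{-1})\min\Big\{1-\tfrac19\mathbb P(V\le v),\ \ 2\,\mathbb P(V>v)+A\,\kappa\big(\tfrac1{A\sigma}\big)\Big\}.$$
We claim that $U_n<b_n$ eventually. It suffices to check this along subsequences of the following two kinds.

*Suppose $\sigma s\to0$.* Then $v\to\infty$ and $\sigma\to0$. By (1),
$$U_n\lesssim e^{-v/4}+e^{-1/(2A\sigma)},\qquad b_n\gtrsim e^{-4u}.$$
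We have $u=o(1/\sigma)$, so it is enough to show that $u/v=\sigma\varepsilon s^2\to0$. If $p\le4$, this follows from $\varepsilon s\to0$ and $\sigma s\to0$. If $p>4$, then $\sigma\varepsilon s^2=o(Q_n)$. In both cases $U_n/b_n\to0$.

*Suppose $\sigma s$ is bounded away from zero.* This cannot occur in case (a), where $\sigma s=o(Q_nL^{2/p-1/2})\to0$. So $p\le4$, and therefore $\varepsilon s\to0$ and $u\to0$. By (1) and (2), for some $c>0$,
$$1-U_n\ge cv^\nu-\Lambda^{-1},\qquad1-b_n\lesssim\psi(u)+\Lambda^{-1/2}.$$
Since $\sigma$ is bounded, $v\gtrsim1/L$, so $\Lambda^{-1/2}=o(v^\nu)$. It remains to check that $\psi(u)/v^\nu\to0$.

- If $\nu<1$, the ratio is $(\varepsilon s)^{2\nu}\to0$.
- If $\nu=1$, then $p<4$, and the ratio is $(\varepsilon s)^2\log(e\sigma/\varepsilon)\lesssim L^{1-4/p}\log L\to0$.
- If $\nu>1$, we are in case (b), and the ratio is $(\sigma^{\nu-1}\varepsilon s^\nu)^2=o(Q_n^2)\to0$.

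This proves the claim.

**Step 4: the threshold.** Condition on the training sample. The Dvoretzky–Kiefer–Wolfowitz inequality [12] shows that the empirical distribution function of the values $F_n(x'_i)$ is uniformly within $n^{-1/4}$ of the true one, except with probability $2e^{-2\sqrt n}$. So this holds almost surely for all large $n$.

By Step 2, the fraction of these values below $b_n$ is then at most $2\Lambda^{-1/4}<\Lambda^{-1/8}$. Consequently,
$$1-\tau_n\ge b_n,\qquad\rho(X_n)\ge1-\Lambda^{-1/8}-n^{-1/4}\to1.$$
By Step 3, $X_n$ eventually lies within distance $\Delta$ of $X_\rho$.

Conversely, cover $X_\rho$ by finitely many open balls of radius $\Delta$ centered in $X_\rho$. Each has positive mass, so each eventually meets $X_n$. Thus $d_H(X_n,X_\rho)\le2\Delta$ eventually. Letting $\Delta\to0$ along a sequence proves (i).

### Part (ii)

We are in case (a) or (b). Since $\sigma_n$ is bounded and $Q_n$ is not, $p>2$. Pass to a subsequence along which $Q\to\infty$, and put
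$$\eta=\max\Big\{\frac1{\log L},\frac1{\log\log Q}\Big\}\to0,\qquad\varepsilon=\eta L^{-1/p},\qquad W=\varepsilon\sqrt L.$$
Now let $u=\varepsilon/\sigma$ and $v=(c_0\sigma W)^{-2}$. Passing to a further subsequence, we may assume that $u$ converges in $[0,\infty]$ and that the pairs $(L,\varepsilon)$ satisfy (4).

The distribution of Section 5 built from these pairs belongs to $\mathcal P_p$. By Proposition 3, it suffices to verify (6) eventually, that is,
$$\kappa(u)+4e^{-c_0W^2}<\mathbb P(V>v).\tag{12}$$
Since $W$ exceeds a positive power of $L$, we have $e^{-c_0W^2}=o(\varepsilon^2)$. Each of the following two conditions implies (12).

**(I) $u\to0$ and $\psi(u)/v^\nu\to\infty$.** By (2), $1-\kappa(u)\gtrsim\psi(u)\ge u^2\gtrsim\varepsilon^2$. So $1-\kappa(u)$ dominates both $e^{-c_0W^2}$ and $\mathbb P(V\le v)\lesssim v^\nu$.

**(II) $\lim u>0$, $v=o(u)$ and $v=o(W^2)$.** If the limit is finite, then $\mathbb P(V>v)\to1$, while $\kappa(u)$ has a limit below $1$. If $u\to\infty$, then $\mathbb P(V>v)\gtrsim e^{-v}$ dominates both $e^{-u/2}$ and $e^{-c_0W^2}$.

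We check that one of these conditions always holds.

- *Case $p>4$.* Here $\varepsilon W\to\infty$ and $\sigma\varepsilon W^2=\eta^3Q\to\infty$. The first limit gives $v=o(u^2)$. The second gives $v=o(u)$ and $v=o(W^2)$. If $u\to0$, then (I) holds because $\psi(u)\ge u^{2\nu}$. Otherwise (II) holds.
- *Case $p=4$, $\nu\ge1$.* Here $u=\eta/Q\to0$ and $\sigma W=\eta Q$. Up to a constant, $\psi(u)/v^\nu$ is at least $\eta^4\log Q$ if $\nu=1$, and equals $\eta^{2+2\nu}Q^{2\nu-2}$ if $\nu>1$. Both diverge, so (I) holds.
- *Case $p<4$, $\nu>1$.* Here $\varepsilon W\to0$, while $(\sigma W)^{\nu-1}\varepsilon W=\eta^{1+\nu}Q\to\infty$. Hence $\sigma W\to\infty$ and $u\to0$. Moreover, $\psi(u)/v^\nu\asymp(\eta^{1+\nu}Q)^2\to\infty$, so (I) holds.

This proves (3) for infinitely many $n$. For each such $n$, any threshold with $\rho(X_n)>\delta$ gives $0\in X_n$, and hence $d_H(X_n,X_\rho)\ge1/2$. ∎

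## F Proof of Theorem 2

Take $L_j=2^{j+j_1}$ and $\varepsilon_j=L_j^{-1/4}\log L_j$, with $j_1$ large enough for (4) to hold. Then
$$W_j=L_j^{1/4}\log L_j,\qquad\varepsilon_jW_j=\log^2L_j.$$
The entropy bound follows from (5).

Fix a radial kernel. Since $S$ lies in some compact subinterval of $(0,\infty)$ with positive probability, there is $c_K>0$ such that, for large $j$,
$$\begin{aligned}\mathbb P(S<c_0W_j)-k(\varepsilon_j)&=\mathbb E\big[1-e^{-S^2\varepsilon_j^2/2};\,S<c_0W_j\big]-\mathbb E\big[e^{-S^2\varepsilon_j^2/2};\,S\ge c_0W_j\big]\\&\ge c_K\varepsilon_j^2-e^{-c_0^2(\log L_j)^4/2}.\end{aligned}$$
Both the last exponential and $e^{-c_0W_j^2}$ are $o(\varepsilon_j^2)$. So (6) holds for all $j\ge j_2$, for some $j_2\ge j_0$ depending on the kernel.

Put $\lambda_0=e^{-L_{j_2}}$. If $\lambda\le\lambda_0$ and $n\ge\max\{n_0,1/\lambda_0\}$, then $L_j\le\log\Lambda\le2L_j$ for some $j\ge j_2$. Proposition 3 gives (3). ∎
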